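# Counting Self-Fulfilling Prophecies under Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who is paid by a strictly proper scoring rule for predicting her own action can have many self-fulfilling declarations. We ask how many, when she has $m$ actions and faces $n$ equally likely scenarios. With two actions, the maximum is $2n+1$ under every rule. With three actions, it depends on the rule. It is $\Theta(n^2)$ under the quadratic rule. It is $n^2/\log n$, up to powers of $\log\log n$, under the spherical and logarithmic rules. It falls to $n^{3/2}$, up to a factor $\log n$, when an arbitrarily small positive cubic term is added to the expected score of the quadratic rule.

For every fixed $m\ge3$, we prove a gap theorem for symmetric analytic rules with strongly convex expected score. The maximum is either $\Theta(n^{m-1})$ or $O(n^{m-1}(\log\log n)^2/\log n)$, and the third derivatives of the rule's convex conjugate decide which. The logarithm comes from the irregularity of finite point sets in the plane.

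## Introduction

This paper concerns a worker who announces a probability distribution over her own actions for tomorrow and is paid by a scoring rule. Tomorrow she observes a scenario, such as the weather, and takes the action that maximizes her gross utility plus her reward. Her declaration is *self-fulfilling* if this behavior reproduces it. Oka, Todo, Sakurai, and Yokoo (2014) introduced this model. They proved that under a strictly proper rule the optimal declaration is self-fulfilling, as is the output of a simple iterative heuristic.

An agent can therefore have several accurate predictions of herself, and which one she reports can depend on where her heuristic starts. We ask how many she can have, and whether the principal's choice of rule matters. We take the scenarios to be equally likely, as in the experiments of Oka et al. This is also the situation of an agent who consults a sample of past days.

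We first show that the number is always $O(n^{m-1})$ and that the rule is irrelevant when $m=2$. Next, we show that for $m=3$ even the two example rules of Oka et al. behave differently.

| Rule, three actions | Lower bound on the maximum | Upper bound on the maximum |
|---|---|---|
| quadratic | $\Omega(n^2)$ | $O(n^2)$ |
| spherical | $\Omega(n^2/\log n)$ | $O(n^2(\log\log n)^2/\log n)$ |
| logarithmic | $\Omega(n^2/\log n)$ | $O(n^2(\log\log n)^4/\log n)$ |
| quadratic plus a positive cubic term | $\Omega(n^{3/2})$ | $O(n^{3/2}\log n)$ |

The reason is geometric. A scenario is a point in the plane of reward differences, and a reward vector cuts this plane into three sectors, one for each action. To have many self-fulfilling declarations, an agent must arrange her points so that the sector counts often equal values prescribed by the rule. This means imitating a certain density. For the quadratic rule the density is zero, and there is no obstacle. A positive density can be imitated only with errors of order $\sqrt{\log n}$ in each of two independent counts. A negative density cannot be imitated on any open set.

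After discussing related works and the model, we prove the general bound and construct agents with many self-fulfilling declarations. We then prove the upper bounds, including the gap theorem for all $m\ge3$, and apply them to specific rules.

## Related works

Oka et al. (2014) do not study the number of self-fulfilling declarations. Their enumeration bounds the deterministic ones by $m^n$. Counting the cells of a tropical hyperplane arrangement (Develin and Sturmfels 2004) gives $O(n^{m-1})$ for fixed $m$. We know of no earlier bound that depends on the rule. Oesterheld et al. (2023) and Anagnostides et al. (2026) study the incentives for self-fulfilling predictions and the complexity of finding them, with more general responses.

A self-fulfilling declaration is also an equilibrium of a discrete choice model with social interactions (Brock and Durlauf 2002). The sign of a mixed derivative is the classical test of whether a smooth demand system can arise from a population making discrete choices (McFadden 1981; Hofbauer and Sandholm 2002; Armstrong and Vickers 2015). We measure how often a *finite* population can match such a system exactly.

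Roth (1954) proved that $n$ points in a square have $L^2$ discrepancy $\Omega(\sqrt{\log n})$. Halász (1981) extended this to $L^1$, and Hinrichs (2026) showed that the discrepancy has this size on a set of measure bounded below. These results allow it to be small on most of the square. We need to show that it rarely is, and for two components at once. Our proof combines the Fourier method for concentration functions (Esseen 1966) with a scale-by-scale $L^2$ contraction in the spirit of Dyatlov and Jin (2018). We also use the four-corner argument of Carbery, Christ, and Wright (1999).

For constructions, Beck and Chen (1997) obtain $L^2$ discrepancy $O(\sqrt{\log n})$ for polygons with prescribed side directions under the uniform measure. Aistleitner, Bilyk, and Nikolov (2017) obtain star discrepancy $O(\log^{3/2}n)$ under arbitrary planar measures. We need $O(\sqrt{\log n})$ for three directions and a non-uniform density, and we derive it from a theorem of Kulkarni, Reis, and Rothvoss (2024).

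## Model

Let $M=\{1,\dots,m\}$ be the set of actions and $\Pi$ the set of distributions on $M$. There are $n$ scenarios, each of probability $1/n$. In scenario $j$, action $i$ has gross utility $g_{i,j}\in\mathbb R$. A rule $r:\Pi\to\mathbb R^m$ is *strictly proper* if $\pi\cdot r(\pi)>\pi\cdot r(\pi')$ whenever $\pi\ne\pi'$. All rules below are strictly proper. Implied constants may depend on $m$ and $r$, but not on the utilities or on $n$.

**Definition 1 (Self-fulfilling declaration).** *A count vector at $x\in\mathbb R^m$ is a sum $\sum_j s_j$, where $s_j\in\Pi$ is supported on the actions maximizing $g_{i,j}+x_i$. A declaration $\pi$ is self-fulfilling if $n\pi$ is a count vector at $r(\pi)$. Let $\mathrm{SF}_r(n)$ be the maximum number of self-fulfilling declarations over all utility matrices.*

For example, let the gross advantage of working by day rather than at night be $10$, $0$, and $-8$ in three scenarios. Under the spherical rule $r(\pi)=5\pi/\|\pi\|_2$, the self-fulfilling probabilities of working by day are $1/3$, $1/2$, and $2/3$.

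**Definition 2 (Regular rule and conjugate).** *A rule is regular if it extends analytically to a neighborhood of $\Pi$ in the hyperplane $\sum_i\pi_i=1$, and its expected score $\pi\cdot r(\pi)$ has positive definite Hessian along that hyperplane throughout $\Pi$. Its conjugate $W$ is defined by $W(r(\pi)+t\mathbf 1)=t$.*

Properness gives $\pi\cdot Dr(\pi)=0$. Hence $r(\pi)$ is the gradient of the expected score modulo $\mathbf 1$, and $(\pi,t)\mapsto r(\pi)+t\mathbf 1$ is an analytic diffeomorphism. So $W$ is analytic on a connected neighborhood of $r(\Pi)+\mathbb R\mathbf 1$, and
$$\nabla W(r(\pi)+t\mathbf 1)=\pi .$$
Subscripts on $W$ denote partial derivatives.

**Definition 3 (Pairwise rule, substitutes).** *A regular rule is pairwise if $W_{ikl}\equiv0$ for all distinct $i,k,l$. It has substitutes at an interior point $\pi^\circ$ if $W_{ik}(r(\pi^\circ))<0$ for all $i\ne k$.*

The Hessian of $W$ is positive semidefinite with kernel $\mathbb R\mathbf 1$. Thus every regular rule that is symmetric in the actions has substitutes at the uniform distribution.

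When $m=3$, we read action indices modulo 3. For an action $\nu$, we use the coordinates $(a,b)=(x_\nu-x_{\nu+1},\,x_\nu-x_{\nu+2})$ and the points
$$z_j=(g_{\nu+1,j}-g_{\nu,j},\ g_{\nu+2,j}-g_{\nu,j}).$$
Action $\nu$ is best in scenario $j$ exactly when $z_j\le(a,b)$ coordinatewise. Put $C_\nu(a,b)=\#\{j:z_j\le(a,b)\}$. The mixed difference of $C_\nu$ over the corners of an axis-parallel rectangle counts the points in the half-open rectangle. The mixed difference of $nW_\nu$ is the integral of $nW_{123}$ over it. Thus $W_{123}$ is the density mentioned in the introduction.

## Characteristics of Self-Fulfilling Declarations

**Theorem 1.** *Under every strictly proper rule, a cube of side $1/n$ contains $O(1)$ self-fulfilling declarations of a given agent. Hence $\mathrm{SF}_r(n)=O(n^{m-1})$. For $m=2$, $\mathrm{SF}_r(n)=2n+1$.*

*Proof.* By Hall's theorem, $v\in n\Pi$ is a count vector at $x$ if and only if, for every $A\subseteq M$, the sum $v(A)=\sum_{i\in A}v_i$ is at least the number of scenarios whose best actions all lie in $A$. This depends only on the integers $\lfloor v(A)\rfloor$.

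Suppose $\pi\ne\pi'$ are self-fulfilling and $n\pi,n\pi'$ give the same integers. Then both are count vectors at both $r(\pi)$ and $r(\pi')$. Count vectors are subgradients of $P(x)=\sum_j\max_i(g_{i,j}+x_i)$, so
$$n\pi\cdot(r(\pi')-r(\pi))=P(r(\pi'))-P(r(\pi))=n\pi'\cdot(r(\pi')-r(\pi)).$$
The left side is negative and the right side is positive, a contradiction. The integers take $O(1)$ values on a cube of side $1/n$, and $2n+1$ values in all when $m=2$.

For $m=2$, the difference $r_1-r_2$ increases strictly with $\pi_1$. Make scenario $j$ indifferent at $\pi_1=(j-\frac12)/n$. Then every $\pi$ with $2n\pi_1\in\mathbb Z$ is self-fulfilling. ∎

## Agents with Many Self-Fulfilling Declarations

In this section, $r$ is regular and has substitutes at $\pi^\circ$, and reward vectors are taken modulo $\mathbf 1$. Let $U$ be a convex neighborhood of $x^\circ=r(\pi^\circ)$ of small diameter $\sigma$. Ties are broken in a fixed way.

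Call $\pi$ a *lattice declaration* if $n\pi$ is integral. Since $r$ is a local diffeomorphism, a ball in $U$ of radius $\varrho\gg1/n$ contains $r(\pi)$ for $\Theta((\varrho n)^{m-1})$ lattice declarations.

**Lemma 1.** *Let $V:U\to\mathbb R^m$ be $C^1$, with $\partial_kV_i=\partial_iV_k=-\varphi_{ik}(x_i-x_k)$ for $i<k$, where the $\varphi_{ik}$ are positive and bounded. Then some list of $O(\sigma n)$ scenarios has count vector $nV(x)+\mathrm{const}+O(1)$ throughout $U$.*

*Proof.* For each $i<k$, integrate $n\varphi_{ik}$ from the left end of the range of $x_i-x_k$. At each $t$ where the integral is a positive integer, add a scenario with $g_{k,j}-g_{i,j}=t$ in which all other actions are very bad. The number of these scenarios choosing $i$ is $n\int^{x_i-x_k}\varphi_{ik}+O(1)$, and the rest choose $k$. Summed over pairs, the main terms have the same derivative as $nV$. ∎

**Lemma 2.** *Suppose a list of $O(\sigma n)$ scenarios has count vector within $E$ of $n\pi+\mathrm{const}$ at $r(\pi)$, in each coordinate, for $T$ lattice declarations with $r(\pi)\in U$. If $\sigma$ is small enough, then $\mathrm{SF}_r(n)\ge T/(2E+1)^{m-1}$.*

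*Proof.* Subtract the count vector from $n\pi$. The result is a nonnegative integer vector, because $\pi^\circ$ is interior and $\sigma$ is small. Its coordinate sum is fixed, so it takes at most $(2E+1)^{m-1}$ values. Let $v$ be the most frequent one. For each $i$, add $v_i$ scenarios in which $i$ is best throughout $U$. There are now $n$ scenarios, and all declarations that gave $v$ are self-fulfilling. ∎

**Theorem 2.** *Let $r$ be regular and have substitutes at some point. If $r$ is pairwise, then $\mathrm{SF}_r(n)=\Theta(n^{m-1})$. If $m=3$, then $\mathrm{SF}_r(n)=\Omega(n^{3/2})$ whether or not $r$ is pairwise.*

*Proof.* For a pairwise rule, $W_{ik}$ depends only on $x_i-x_k$ in $U$. Apply Lemma 1 to $V=\nabla W$, and Lemma 2 with $E=O(1)$ and $T=\Omega(n^{m-1})$. Theorem 1 gives the upper bound.

For the second claim, consider the line $x^\circ+t(0,1,2)$, along which every difference $x_i-x_k$ is strictly monotone. Define $\varphi_{ik}$ to equal $-W_{ik}$ along this line, and let $V$ be the corresponding field in Lemma 1. The derivatives of $V$ and $\nabla W$ agree on the line. Hence $\nabla W-V$ is constant up to $O(1/n)$ within distance $n^{-1/2}$ of a fixed segment of it. This strip contains the images of $\Omega(n^{3/2})$ lattice declarations, and Lemma 2 applies with $E=O(1)$. ∎

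When $W_{123}>0$, we can do better with scenarios in which all three actions compete. Let $U$ be a square in the coordinates for $\nu=1$, and identify $z\in U$ with the scenario having utilities $(0,z_1,z_2)$. Let $S_i(x)$ be the sector of scenarios in which $i$ is best at $x$. Its apex is $x$, and its two bounding rays are parallel to level lines of the three forms $x_i-x_k$.

We use Theorem 1 of Kulkarni, Reis, and Rothvoss (2024). For any sequence of Euclidean vectors of norm at most 1, it provides random signs such that every signed prefix sum $X$ satisfies $\mathbb E\exp(\langle X,w\rangle^2/100)\le2$ for all unit vectors $w$. In particular, $\mathbb E\langle X,w\rangle^2\le100$.

**Lemma 3.** *Let $\mu$ be a probability measure with a smooth positive density on the closed square $U$. For every $N\ge2$ there are $N$ random points such that, for every $x\in U$ and every $i$, the number in $S_i(x)$ differs from $N\mu(S_i(x))$ by $O(\log N)$ in mean square.*

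*Proof.* The map formed from the marginal and conditional quantile functions of $\mu$ is Lipschitz and sends the uniform measure on $[0,1]^2$ to $\mu$. Halve $[0,1]^2$ repeatedly, alternating directions, and take images. This gives a binary tree of cells. A cell at level $k$ has mass $\delta^2$ and diameter $O(\delta)$, where $\delta=2^{-k/2}$.

Start with $N$ tokens at the root. At each level, pair the tokens in each cell $c$ and send the two members of each pair to different children $c^+,c^-$. If one token remains, a sign $\varepsilon_c$ chooses its child. Let $\mu_k$ be the sum of $\mu(\cdot\mid c)$ over the tokens' cells at level $k$. Then
$$\mu_{k+1}-\mu_k=\sum_c\varepsilon_c\lambda_c,\qquad\lambda_c=\tfrac12\big(\mu(\cdot\mid c^+)-\mu(\cdot\mid c^-)\big),$$
where the sum is over cells with a remaining token.

For each of the three forms $\ell$, put $f_{c,\ell}(t)=\lambda_c\{\ell\le t\}$. This function is bounded by 1, is $O(1/\delta)$-Lipschitz, and vanishes outside an interval of length $O(\delta)$. So it has norm $O(1)$ in the Hilbert space with $\|f\|^2=\int(f^2/\delta+\delta f'^2)$. In this space, $f(t)^2\le\int2|ff'|\le\|f\|^2$.

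Fix a linear functional that is nonconstant along each of the three ray directions. Order the cells by its value at one chosen point of each. Apply the cited theorem to the triples $(f_{c,\ell})_\ell$ in this order, and multiply all signs by one independent fair sign.

Only $O(1)$ cells lie within $O(\delta)$ of $x$, and they contribute $O(1)$ to the mass of $S_i(x)$. For any other cell, $\lambda_c(S_i(x))$ is a sum of one term for each bounding ray. The term is $f_{c,\ell}(\ell(x))$, with a sign fixed by the ray, if $c$ lies on the ray's side of $x$ in our order. Otherwise it is zero. Hence $(\mu_{k+1}-\mu_k)(S_i(x))$ is, up to $O(1)$, a signed sum of two prefix or suffix sums, each evaluated at one point. Given the past, it has mean zero and variance $O(1)$.

Stop after $\lceil2\log_2N\rceil$ levels, and replace each token independently by a point drawn from $\mu$ conditioned on its cell. In expectation, $O(N\delta)=O(1)$ tokens lie in cells cut by the sector's boundary, so this adds variance $O(1)$. Summing the variances of these martingale increments proves the lemma. ∎

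**Theorem 3.** *Let $m=3$. If a regular rule has substitutes at $\pi^\circ$ and $W_{123}(r(\pi^\circ))>0$, then $\mathrm{SF}_r(n)=\Omega(n^2/\log n)$.*

*Proof.* Let $\mu$ have density $W_{123}$ on a small square $U$, and put $Y_i(x)=\mu(S_i(x))$. For distinct $i,k,l$, let $x+t^*e_l$ be the point where the ray from $x$ along the unit vector $e_l$ leaves $U$. Increasing $x_k$ moves this boundary ray of $S_i(x)$, so
$$\partial_kY_i(x)=-\int_0^{t^*}W_{123}(x+te_l)\,dt=W_{ik}(x)-W_{ik}(x+t^*e_l).$$
Thus $V=\nabla W-Y$ satisfies $\partial_kV_i(x)=W_{ik}(x+t^*e_l)$. This is negative and depends only on $x_i-x_k$.

Take the scenarios of Lemma 1 for $V$, together with $\lfloor n\mu(U)\rfloor$ scenarios from Lemma 3 for the normalized measure. By averaging and Markov's inequality, some realization has error $O(\sqrt{\log n})$ at $\Omega(n^2)$ lattice declarations. Apply Lemma 2. ∎

## Limits on the Number of Self-Fulfilling Declarations

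We begin with the case of a negative density.

**Theorem 4.** *Let $m=3$. If $r$ is regular and $W_{123}<0$ throughout $r(\Pi)$, then $\mathrm{SF}_r(n)=O(n^{3/2}\log n)$.*

*Proof.* Use the coordinates for $\nu=1$. Cover $r(\Pi)$ by finitely many squares near which $W_{123}\le-c<0$, and consider one of them. Divide it into cells of side $1/n$. Mark a cell if it contains $r(\pi)$ for a self-fulfilling $\pi$. By Theorem 1, it suffices to count marked cells.

Let $H(p)$ be one plus the number of points $z_j$ in the closed vertical strip through column $p$. Define $H'(q)$ likewise for row $q$. Each has total $O(n)$. At the lower left corner of a marked cell $(p,q)$, we have $|C_1-nW_1|=O(H(p)+H'(q))$. Mixed differences of $C_1$ are nonnegative, so four marked cells in columns $p,p'$ and rows $q,q'$ satisfy
$$|p-p'|\,|q-q'|=O(n)\,\big(H(p)+H(p')+H'(q)+H'(q')\big).$$

By symmetry, we need only count marked cells with $H'(q)\le H(p)$. Let $Z_p$ be their number in column $p$. Fix $q\ne q'$ and consider the columns with such a cell in both rows. If $p'$ minimizes $H$ among them, each such column has $H(p)=\Omega(|p-p'||q-q'|/n)$. So the sum of $1/H(p)$ over them is $O(n\log n/|q-q'|)$. Summing over pairs of rows, and adding $O(n^2)$ for $q=q'$, gives $\sum_pZ_p^2/H(p)=O(n^2\log^2n)$. Cauchy–Schwarz now gives $(\sum_pZ_p)^2=O(n^3\log^2n)$. ∎

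The gap theorem rests on a volume estimate that holds for either sign of the density. Put $L=\ln n$ and fix a positive integer $\Lambda$.

**Definition 4 (Near-fixed point).** *A reward vector $x$ is near-fixed if there are $s_j\in\Pi$, each supported on actions whose net utility $g_{i,j}+x_i$ is within $\Lambda/n$ of the best, such that $\|\sum_js_j-n\nabla W(x)\|_\infty\le\Lambda$.*

**Proposition 1.** *Let $X\subset\mathbb R^3$ be a cube with side in $[1/\Lambda,1]$. Let $W$ be any smooth function on the concentric cube of twice the side, with $W_1+W_2+W_3=1$ and derivatives of orders 1 to 4 bounded by $\Lambda$. For any $n$ scenarios, the set $Z$ of near-fixed $x\in X$ with $|W_{123}(x)|\ge L^{-\Lambda}$ has volume $O((\ln L)^2/L)$. The constant depends only on $\Lambda$.*

The next three subsections prove this proposition, for large $n$.

### Scales and blocks

Set $B=\lceil L^{2\Lambda+100}\rceil$ and $K=\lfloor0.3L/\ln B\rfloor=\Theta(L/\ln L)$. For $0\le k\le K$, put
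$$w_k=n^{-0.6}B^{-k},\qquad h_k=n^{-0.4}B^{k-1/2}.$$
Then $h_K\le n^{-0.1}$, $nw_kh_k=B^{-1/2}$, and $nw_{k-1}h_k=B^{1/2}$.

Choose $\xi$ uniformly from the concentric cube with $3/2$ times the side of $X$. Independently choose $u$ uniformly from $[0,w_0)^3$, and let $x=\xi+u$. It suffices to bound $\Pr[x\in Z]$.

Fix $\nu$, which we often omit from the notation. Let $(a,b)$ be the coordinates of $x$, and let $(a_0,\eta)$ be those of $\xi$. Let $a_k$ be the value of $a$ after $u_\nu$ and $u_{\nu+1}$ are rounded down to multiples of $w_k$. Let $\eta_k$ be $\eta$ rounded down to a multiple of $h_k$. Thus, for $1\le k\le K$,
$$a_k=a_{k-1}+(d_k-d_k')w_k,\qquad\eta_{k-1}=\eta_k+d_k''h_{k-1},$$
with *digits* in $\{0,\dots,B-1\}$.

Given $\xi_\nu$ and $\xi_{\nu+1}$, the variable $\eta$ is uniform on an interval of length $\Theta(1)$. When bounding the expectation of a nonnegative quantity, we may therefore, at the cost of a constant factor, fix $\eta_K$ and take all digits independent and uniform.

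Define *block* $k$ and its *core* to be
$$[a_{k-1}\pm w_{k-1}]\times[\eta_k,\eta_k+h_k]\quad\text{and}\quad[a_{k-1}\pm w_{k-1}/10]\times[\eta_k+h_k/3,\ \eta_k+2h_k/3].$$
A block is *active* if it contains at most $B^{3/4}$ of the points $z_j$, with at least one in its core. Let $J_\nu$ be the number of active blocks. Also put
$$H_\nu=\Lambda+1+\#\{j:|z_{j,1}-a|\le\Lambda/n\},$$
$$A_\nu=C(a,\eta_K)-C(a_K,\eta_K)+\sum_{k=1}^K\big(C(a_k,\eta_{k-1})-C(a_{k-1},\eta_{k-1})\big).$$
The quantities $J_\nu,H_\nu,A_\nu$ depend only on $\xi,u_\nu,u_{\nu+1}$. As a function of $a$, $H_\nu$ has integral $O(1)$ over bounded intervals. Any two of the differences $x_\nu-x_{\nu+1}$ have a bounded joint density with bounded support. Hence $\mathbb E[H_\nu H_{\nu+1}]=O(1)$.

**Lemma 4.** *Outside an event of probability $O(1/L)$, $x\in Z$ implies the following for all $\nu$.*

*(a) No scenario has all three net utilities at $\xi$ within $10w_0$ of each other.*

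*(b) $H_\nu\le L^2$.*

*(c) $A_\nu=C(a,\eta)-C(a_0,\eta)$.*

*(d) $J_\nu\ge K/100$.*

*Proof.* Statement (a) fails with probability $O(nw_0^2)$, and (b) with probability $O(L^{-2})$. By telescoping, (c) holds unless, for some $k$, a point lies in $[a\pm w_k]\times[\eta\pm h_k]$. This has probability $O(KB^{-1/2})$. By Markov's inequality, some block has more than $B^{3/4}$ points with probability $O(KB^{-1/4})$.

Call $k$ *central* if $|d_k-d_k'|\le B/20$ and $0.4B\le d_k''\le0.6B$. For uniform digits this has probability $0.0195+o(1)$. So at least $K/100$ indices are central, except with probability $\exp(-\Omega(K))$. For central $k$, the core contains $[a\pm w_{k-1}/50]\times[b\pm h_k/50]$. It remains to show that this rectangle is rarely empty when $x\in Z$.

Let $E$ be the set of coordinates $(a,b)$ of those $x\in Z$ that satisfy (b) for all three actions. On $E$,
$$|C_\nu-nW_\nu|\le H_\nu+H_{\nu+2}\le2L^2 .$$
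Tile the plane by rectangles of size $w_{k-1}/100\times h_k/100$. If the rectangle above is empty, so is the tile containing $(a,b)$. On an empty tile that meets $E$, the function $W_{123}$ has constant sign and modulus at least $L^{-\Lambda}/2$. Taking mixed differences, any axis-parallel rectangle in this tile with all corners in $E$ has area $O(L^{\Lambda+2}/n)$. This is an $O(L^{-48})$ fraction of the tile.

If $E$ occupies a fraction $\delta$ of the tile, a random rectangle has all corners in $E$ with probability at least $\delta^4$, by Cauchy–Schwarz twice. It has relative area $O(L^{-48})$ with probability $O(L^{-24})$. Hence $\delta=O(L^{-6})$. Summing over tiles, $k$, and $\nu$ proves (d). ∎

**Lemma 5.** *There are numbers $T_\nu=A_\nu+c_\nu(\xi)+c'_\nu(\xi)(u_\nu-u_{\nu+1})$ with the following property. Almost surely, if $x$ is near-fixed and (a) and (c) hold, then the three intervals $I_\nu=[T_\nu-H_\nu,T_\nu+H_\nu]$ have a common point.*

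*Proof.* Almost surely there are no ties at $\xi$. Let $N$ be the count vector there. Let $f_\nu$ be the net mass that moves from action $\nu+1$ to action $\nu$ when we pass to the strategies $s_j$ of Definition 4. Their total on action $\nu$ is $N_\nu+f_\nu-f_{\nu-1}$.

A scenario contributes to $f_\nu$ or to $C(a,\eta)-C(a_0,\eta)$ only if actions $\nu$ and $\nu+1$ are within $2w_0$ of each other at $\xi$. By (a), the third action is then more than $6w_0$ away from both. If it is better, the scenario contributes to neither quantity. If it is worse, the two contributions agree unless $|z_{j,1}-a|\le\Lambda/n$, in which case they differ by at most 1. Thus $|f_\nu-A_\nu|\le H_\nu-\Lambda-1$.

Put $c'_\nu=nW_{\nu,\nu+1}(\xi)$ and $\ell_\nu=c'_\nu(u_\nu-u_{\nu+1})$. The rows of the Hessian of $W$ sum to zero, so
$$nW_\nu(x)=nW_\nu(\xi)-\ell_\nu+\ell_{\nu-1}+O(nw_0^2).$$
Choose $c_\nu$ with $c_\nu-c_{\nu-1}=N_\nu-nW_\nu(\xi)$, which is possible because the right sides sum to zero. Since $x$ is near-fixed, the three numbers $f_\nu+c_\nu+\ell_\nu$ are within $\Lambda+1$ of each other. Each therefore lies in all three intervals. ∎

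### The gain from one block

For block $k$, draw two fresh independent uniform values for each of three digits $d,d',d''$. Let $\Delta_k$ be the alternating sum of
$$C\big(a_{k-1}+(d-d')w_k,\ \eta_k+d''h_{k-1}\big)$$
over the eight combinations. It is a random integer whose law depends only on the block. With expectation over the fresh digits, put
$$\gamma_k(\theta)=\mathbb E[1-\cos\theta\Delta_k],\qquad\Gamma_\nu(\theta)=\frac1{32}\sum_{k=1}^K\gamma_k(\theta),\qquad\tau=10\ln L .$$

**Lemma 6.** *If $J_\nu\ge K/100$, then $\{\theta\in[-1,1]:\Gamma_\nu(\theta)<\tau\}$ has measure $O(\sqrt{\tau/K})$.*

*Proof.* We first show that $\Pr[\Delta_k\ne0]\ge1/400$ for an active block. With probability at least $1/5$, the two heights given by $d''$ lie on opposite sides of the core. Fix such heights. Let $F(q)$ count the points between them whose first coordinate is at most $a_{k-1}+qw_k$. On the integers $|q|\le B$, the function $F$ is nondecreasing and has at most $B^{3/4}$ jumps. One jump is at a position of modulus at most $B/10+1$.

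Let $n_t$ be the number of integers $|q|\le B/4$ with $F(q+t)\ne F(q)$. Then $n_0=0$, $n_{t+1}\le n_t+B^{3/4}$, and $n_{\lfloor B/8\rfloor}\ge\lfloor B/8\rfloor$. So for some $t\le B/8$, each of $F(q+t)=F(q)$ and $F(q+t)\ne F(q)$ holds for at least $B/10$ such $q$.

Let $\varepsilon$ be the conditional probability that $\Delta_k\ne0$. Fixing suitable second values of $d$ and $d'$, we get functions $f,f'$ with $F(d-d')=f(d)+f'(d')$ for all but $\varepsilon B^2$ digit pairs. Take $d\in[B/3,2B/3]$ and $d'=d-q$ with $|q|\le B/4$. Unless $(d,d')$ or $(d+t,d')$ is exceptional,
$$F(q+t)-F(q)=f(d+t)-f(d),$$
and the right side does not depend on $q$. For each $d$, at least $B/10$ values of $d'$ must therefore involve an exceptional pair. Hence $2\varepsilon B^2\ge(B/4)(B/10)$, and $\varepsilon\ge1/80$.

It follows that $\Gamma_\nu(\theta)=\sum_{q\ne0}\lambda_q(1-\cos q\theta)$, with $\lambda_q\ge0$ and $\lambda=\sum_q\lambda_q=\Omega(K)$. By Jensen's inequality and periodicity,
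$$\int_{-1}^1\exp(-\Gamma_\nu/\tau)\,d\theta\le\sum_q\frac{\lambda_q}{\lambda}\int_{-1}^1\exp\Big(-\frac\lambda\tau(1-\cos q\theta)\Big)d\theta=O(\sqrt{\tau/\lambda}).$$
Markov's inequality completes the proof. ∎

### Combining the blocks

For a function of two independent random variables, the box norm is defined by
$$\|f\|_\square^4=\mathbb E\,f(s,t)\overline{f(s,t')}\,\overline{f(s',t)}f(s',t'),$$
where primes denote independent copies. We use the Gowers–Cauchy–Schwarz inequality: the same average taken with four different functions is at most the product of their box norms in modulus. In particular,
$$|\mathbb E\,f_1(u_1,u_2)f_2(u_2,u_3)f_3(u_3,u_1)|\le\|f_1\|_\square\|f_2\|_\infty\|f_3\|_\infty.\tag{1}$$

Let $\chi_\nu$ indicate that $H_\nu\le L^2$ and $J_\nu\ge K/100$. With $\mathrm i$ the imaginary unit, define
$$D_\nu(\theta)=\sum_{|q|\le H_\nu}\exp(\mathrm iq\theta),\qquad\Phi_\nu(\theta)=\chi_\nu D_\nu(\theta)\exp(\mathrm i\theta T_\nu),$$
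$$\psi_\nu(\theta)=\min\{1,\exp(2\Gamma_\nu(\theta)-2\tau)\}.$$
Note that $|\Phi_\nu|\le3\chi_\nu H_\nu\le3L^2$.

**Lemma 7.** *For every $\theta$, $\mathbb E_\xi\|\psi_\nu\Phi_\nu\|_\square=O(L^{-7})$, where the norm is taken in $(u_\nu,u_{\nu+1})$.*

*Proof.* We may replace $T_\nu$ by $A_\nu$, since unimodular factors depending on one variable do not change the box norm. Write
$$\psi_\nu=\exp(-\tau)\exp(\Gamma_\nu)\exp(-|\Gamma_\nu-\tau|).$$
The function $\exp(-|\cdot|)$ is the Fourier transform of a probability measure. The indicator of $J_\nu\ge K/100$ is a combination of $K+1$ characters of $J_\nu$ with coefficients of modulus at most 1. Since $3L^2(K+1)\exp(-\tau)=O(L^{-7})$, the triangle inequality reduces the lemma to $\mathbb E_\xi\|\Psi\|_\square=O(1)$ for
$$\Psi=f(a)\exp\big(\mathrm i\theta A_\nu+(1+\mathrm i\phi)\Gamma_\nu+\mathrm i\phi'J_\nu\big),\qquad|f|\le1,\quad\phi,\phi'\in\mathbb R .$$
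Fix $\xi_\nu,\xi_{\nu+1},\eta_K$ and take the digits $d''_k$ uniform. We prove that $\mathbb E\|\Psi\|_\square^4\le1$.

Apart from a factor of modulus at most 1 that is independent of these digits, $\Psi$ is the product over $k$ of
$$\beta_k\exp\big(\mathrm i\theta(C(a_k,\eta_{k-1})-C(a_{k-1},\eta_{k-1}))\big).$$
Here $\beta_k$ depends only on block $k$, and $|\beta_k|=\exp(\gamma_k/32)$.

Expand the fourth power of the box norm using two copies of $u_\nu$ and two of $u_{\nu+1}$. Let $X_k$ be the list of their four $k$-th digits, and put $Y_k=d''_k$. After averaging over the parts of these copies below scale $w_K$, we get
$$\mathbb E\|\Psi\|_\square^4=\mathbb E\Big[f^*(X_1,\dots,X_K)\prod_{k=1}^KP_k(X_1,\dots,X_k;\,Y_k,\dots,Y_K)\Big],\qquad|f^*|\le1 .$$
Consider the operator that multiplies by $P_k$ and averages over $Y_k$. It maps functions of $(X_{<k},Y_{\ge k})$ to functions of $(X_{\le k},Y_{>k})$. Applying these operators in the order $k=1,\dots,K$ to the constant 1 gives $\mathbb E_Y\prod_kP_k$. So it suffices to show that each is a contraction in $L^2$ of the uniform probability measures.

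Fix $(X_{<k},Y_{>k})$. This determines the four blocks at scale $k$, one for each combination of copies. Call their gains $\gamma^1,\dots,\gamma^4$. The remaining kernel in $(X_k,Y_k)$ is the product of three factors:

- a scalar of modulus $\exp(\sum_p\gamma^p/32)$;
- a unimodular function of $Y_k$;
- a unimodular kernel $Q(X_k,Y_k)$, whose phase is $\theta$ times the alternating sum of the four values $C(a_k,\eta_{k-1})$.

The operator norm of $Q$ satisfies
$$\|Q\|^4\le\mathbb E_{Y,Y'}\big|\mathbb E_X\,Q(X,Y)\overline{Q(X,Y')}\big|^2 .$$
The inner expectation is a box average of four unimodular functions $q^p_{Y,Y'}(d,d')$, one for each block. Its modulus is at most $\|q^p_{Y,Y'}\|_\square$ for each $p$. By the definition of $\Delta_k$, we have $\mathbb E_{Y,Y'}\|q^p_{Y,Y'}\|_\square^4=1-\gamma^p$. Cauchy–Schwarz gives $\|Q\|^8\le1-\gamma^p\le\exp(-\gamma^p)$ for each $p$. Hence $\|Q\|\le\exp(-\sum_p\gamma^p/32)$, which cancels the scalar. ∎

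*Proof of Proposition 1.* If three intervals meet, the left endpoint of one lies in the other two. By Lemmas 4 and 5 and cyclic symmetry, it suffices to bound the probability that $\chi_1=\chi_2=1$ and $t:=T_3-H_3\in I_1\cap I_2$.

The kernel $\int_{-1}^1(1-|\theta|)\exp(\mathrm i\theta s)\,d\theta$ is nonnegative, and it is at least $1/2$ for $|s|\le1/2$. Summing its integer translates gives
$$\mathbf 1[t\in I_\nu]\le2\int_{-1}^1(1-|\theta|)D_\nu(\theta)\exp(\mathrm i\theta(T_\nu-t))\,d\theta .$$
Our probability is therefore at most
$$4\iint_{[-1,1]^2}\big|\mathbb E\,\Phi_1(\theta_1)\Phi_2(\theta_2)\exp(-\mathrm i(\theta_1+\theta_2)t)\big|\,d\theta_1d\theta_2 .$$
Insert $1=\psi_1+(1-\psi_1)\psi_2+(1-\psi_1)(1-\psi_2)$. For fixed $\xi$, the number $t$ depends only on $(u_3,u_1)$. So (1) and Lemma 7 bound the first two terms by $O(L^{-5})$.

The third term vanishes unless $\Gamma_1(\theta_1)<\tau$ and $\Gamma_2(\theta_2)<\tau$. Integrate over $\theta_1,\theta_2$ before taking the expectation. By Lemma 6, this term is
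$$O(\tau/K)\,\mathbb E[H_1H_2]=O((\ln L)^2/L).\qquad∎$$

### The gap theorem

**Theorem 5.** *Let $m\ge3$. If a regular rule is not pairwise, then*
$$\mathrm{SF}_r(n)=O\Big(\frac{n^{m-1}(\log\log n)^2}{\log n}\Big).$$

*Proof.* For a coloring of $M$ with three colors, let $\rho$ be the sum of $W_{ikl}$ over the triples that receive all three colors. Some coloring has $\rho\not\equiv0$. To see this, take distinct $i,k,l$ with $W_{ikl}\not\equiv0$. Let their colors range over $(1,3)$, $(2,3)$, and $(3,1)$, respectively, and fix the other colors. The alternating sum of $\rho$ over these eight colorings is $2W_{ikl}$.

Fix a coloring with $\rho\not\equiv0$. Its classes $M_1,M_2,M_3$ are nonempty. For each self-fulfilling $\pi$, consider the $1/n$-neighborhood of the segment $r(\pi)+[0,1]\mathbf 1$. This tube has volume $\Theta(n^{1-m})$ and, for large enough $\Lambda$, consists of near-fixed points. If it contains $x$, then $\pi=\nabla W(x)+O(1/n)$. By Theorem 1, each $x$ lies in $O(1)$ tubes. It remains to show that their union has volume $O((\ln L)^2/L)$.

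All tubes lie in a fixed compact subset of the domain of $W$. The function $\rho$ is analytic and not identically zero. By the standard sublevel estimate, which follows from Weierstrass preparation, the part of this set where $|\rho|<\varepsilon$ has volume $O(\varepsilon^c)$ for some $c>0$. For large enough $\Lambda$, we may therefore discard the points where $|\rho|<L^{-\Lambda}$.

Cover the compact set by finitely many small parallelepipeds with three edges along the indicator vectors $\mathbf 1_{M_\nu}$. Slice each into sets $\{x^0+\sum_\nu x_\nu\mathbf 1_{M_\nu}\}$. On a slice, merge class $M_\nu$ into one action of gross utility $\max_{i\in M_\nu}(g_{i,j}+x_i^0)$. The restriction of $W$ has third mixed derivative $\rho$, and near-fixed points remain near-fixed after $\Lambda$ is multiplied by $m$. Proposition 1 and Fubini's theorem complete the proof. ∎

Together with Theorem 2, this shows that a symmetric regular rule attains the order $n^{m-1}$ exactly when it is pairwise. By Theorem 3, the exponent of $\log n$ in Theorem 5 cannot be improved for $m=3$.

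## Comparison of Scoring Rules

We now verify the table in the introduction. Throughout, $\alpha>0$ is fixed. All the rules are symmetric, so they have substitutes near the uniform distribution.

**Quadratic rule.** For $r_i=\alpha(2\pi_i-\|\pi\|_2^2+1)$, the gradient $\nabla W$ is affine. The rule is pairwise, and $\mathrm{SF}_r(n)=\Theta(n^{m-1})$ for every $m$.

**Spherical rule.** The rule $r=\alpha\pi/\|\pi\|_2$ is regular. Let $\bar x$ be the mean coordinate of $x$, and put $y=x-\bar x\mathbf 1$. Solving $\|x-W\mathbf 1\|_2=\alpha$ gives $W=\bar x+\varphi(\|y\|_2^2)$, where $\varphi(s)=-\sqrt{(\alpha^2-s)/m}$. For distinct indices,
$$W_{ikl}=8\varphi'''\,y_iy_ky_l-\tfrac4m\varphi''\,(y_i+y_k+y_l).$$
Since $\varphi'''>0$, the rule is not pairwise, and Theorem 5 applies for every $m\ge3$. For $m=3$ the second term vanishes. Theorem 3 then applies at a nearly uniform $\pi^\circ$ with one coordinate above $1/3$ and two below.

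**Cubic perturbations.** For $m=3$ and $\kappa>-1/3$, consider
$$r_i=2\pi_i+3\kappa\pi_i^2-\sum_k(\pi_k^2+2\kappa\pi_k^3).$$
This rule is regular, with expected score $\sum_i(\pi_i^2+\kappa\pi_i^3)$. Put $t_i=1/(2+6\kappa\pi_i)$ and $t=t_1+t_2+t_3$. Implicit differentiation gives $W_{ik}=-t_it_k/t$ for $i\ne k$, and then
$$W_{123}=-6\kappa\,\frac{t_1t_2t_3}{t^2}\sum_it_i^3\Big(\frac1{t_i}-\frac1t\Big).$$
This has the sign of $-\kappa$ throughout $\Pi$. For $\kappa>0$, Theorems 2 and 4 give the last row of the table. For $\kappa<0$, the bounds are those of the spherical rule.

**Logarithmic rule.** Let $m=3$ and $r_i=\alpha\ln\pi_i$, with reward $-\infty$ when $\pi_i=0$. This rule is not regular at the boundary. However, $W=\alpha\ln\sum_i\exp(x_i/\alpha)$ has bounded derivatives of orders 1 to 4 on all of $\mathbb R^3$, and $W_{123}=2\pi_1\pi_2\pi_3/\alpha^2$. The proof of Theorem 3 is local and applies unchanged.

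For the upper bound, apply the proof of Theorem 1 to the relative interior of each face of $\Pi$. It shows that $O(n^2/L)$ self-fulfilling declarations have a coordinate below $1/L$. The tubes around the others are covered by $O((\ln L)^2)$ unit cubes, and $W_{123}=\Omega(L^{-2})$ on the tubes. Proposition 1 gives $O(n^2(\ln L)^4/L)$.

**Unequal probabilities.** The upper bounds that distinguish these rules do not extend to arbitrary scenario probabilities. In that setting, every regular rule with substitutes at some point admits $\Omega(n^{m-1})$ self-fulfilling declarations. Apply Lemmas 1 and 2 with $n^2$ in place of $n$, with $U$ a ball of diameter $\sigma/n$, and with $V$ the linearization of $\nabla W$ at $x^\circ$. The error is $O(1)$, and Lemma 1 uses $O(\sigma n)$ scenarios. The scenarios added in Lemma 2 merge into $m$ scenarios of larger probability.

## Conclusions

We studied how many self-fulfilling declarations an agent with equally likely scenarios can have. The scoring rule is irrelevant for two actions. For three actions, we determined the maximum up to powers of $\log\log n$ for the spherical and logarithmic rules, and up to a constant factor for the quadratic rule. For every fixed $m\ge3$, a regular rule that is not pairwise loses almost a factor $\log n$ against the general bound.

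Several gaps remain. We expect the answer for the spherical and logarithmic rules with three actions to be exactly $\Theta(n^2/\log n)$, but we have not removed the $\log\log n$ factors, nor the factor $\log n$ in Theorem 4. We have also not determined the order for general rules that are not pairwise when $m\ge4$, or when $m=3$ and $W_{123}$ is nonpositive with zeros.

## References

Aistleitner, C.; Bilyk, D.; and Nikolov, A. 2017. Tusnády's problem, the transference principle, and non-uniform QMC sampling. arXiv:1703.06127.

Anagnostides, I.; Chauhan, R.; Panageas, I.; Sandholm, T.; and Yan, J. 2026. On the computational complexity of performative prediction. arXiv:2601.20180.

Armstrong, M., and Vickers, J. 2015. Which demand systems can be generated by discrete choice? *Journal of Economic Theory* 158.

Beck, J., and Chen, W. W. L. 1997. Irregularities of point distribution relative to convex polygons III. *Journal of the London Mathematical Society* 56.

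Brock, W. A., and Durlauf, S. N. 2002. A multinomial-choice model of neighborhood effects. *American Economic Review* 92(2).

Carbery, A.; Christ, M.; and Wright, J. 1999. Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society* 12.

Develin, M., and Sturmfels, B. 2004. Tropical convexity. *Documenta Mathematica* 9.

Dyatlov, S., and Jin, L. 2018. Dolgopyat's method and the fractal uncertainty principle. *Analysis & PDE* 11. arXiv:1702.03619.

Esseen, C.-G. 1966. On the Kolmogorov–Rogozin inequality for the concentration function. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 5.

Halász, G. 1981. On Roth's method in the theory of irregularities of point distributions. In *Recent Progress in Analytic Number Theory*, volume 2.

Hinrichs, A. 2026. A sharp distributional lower bound for planar discrepancy. arXiv:2610.33085.

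Hofbauer, J., and Sandholm, W. H. 2002. On the global convergence of stochastic fictitious play. *Econometrica* 70(6).

Kulkarni, J.; Reis, V.; and Rothvoss, T. 2024. Optimal online discrepancy minimization. In *STOC 2024*. arXiv:2308.01406.

McFadden, D. 1981. Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

Oesterheld, C.; Treutlein, J.; Cooper, E.; and Hudson, R. 2023. Incentivizing honest performative predictions with proper scoring rules. In *UAI 2023*. arXiv:2305.17601.

Oka, M.; Todo, T.; Sakurai, Y.; and Yokoo, M. 2014. Predicting own action: Self-fulfilling prophecy induced by proper scoring rules. In *HCOMP 2014*.

Roth, K. F. 1954. On irregularities of distribution. *Mathematika* 1.
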